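\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Exact Finite-Sample Robustness from Strict Chernoff Optimality:
Small Errors and Trusted Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pair of distributions that maximizes every Chernoff affinity over two convex
uncertainty classes need not be least favorable for one observation. This paper
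studies what such a pair does guarantee at finite sample sizes, for independent
observations and under a moment condition. For finitely generated classes,
strict first-order optimality at every order $u\in(0,1)$ is shown to be
necessary and sufficient for the following property: there is an $\alpha_0>0$
such that, at every sample size, the pair is exactly least favorable for each of
its likelihood ratio tests with both error probabilities at most $\alpha_0$.
Sufficiency assumes that the likelihood ratio has a density or that the orders
$0$ and $1$ are nondegenerate, and it can fail otherwise. On three-point spaces,
uniform Chernoff optimality alone is equivalent to this property; on four points
it is not. For finite-dimensional classes, strictness that is uniform over
directions and over $u\in[0,1]$ is necessary and sufficient for one trusted side
observation to make the pair least favorable at all thresholds and all sample
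sizes. For general convex classes, uniform Chernoff optimality is equivalent to
either property holding once any sufficiently small tilt of the pair is adjoined
to the classes.
\end{abstract}

\begin{IEEEkeywords}
Robust hypothesis testing, least favorable distributions, Chernoff functional,
stochastic order, catalysis.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A robust test must decide between two classes $\cG_0$ and $\cG_1$ without
knowing which of their members generate the data. The usual design selects one
pair $(\hat G_0,\hat G_1)$ and applies its likelihood ratio test. There are two
ways to select the pair. The asymptotic one maximizes the Chernoff
functional \cite{chernoff}
\[
D_u(G_0,G_1)=\int g_1^u g_0^{1-u}\,d\mu,\qquad u\in(0,1),
\]
and yields optimal error exponents. The finite-sample one asks that the pair be
stochastically extreme for its own likelihood ratio, and yields tests that are
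exactly minimax at every sample size and threshold. Pairs of the second kind
exist for contamination neighborhoods and, more generally, for $2$-alternating
capacities \cite{huber,hs}.

Outside these models, the exponents are well understood \cite{bhlp}, and
R\'enyi projections give finite-sample bounds and some sufficient conditions for
least favorability \cite{vse}. G\"ul showed that a unique asymptotic solution
identifies the finite-sample solution whenever the latter exists \cite{gul1}.
He then constructed, on three points, a pair that maximizes $D_u$ for every $u$
although no finite-sample solution exists \cite{gul2}. This leaves open whether
uniform Chernoff optimality has any exact finite-sample content.

The present paper shows that it does. All results concern independent
observations and assume the moment condition \eqref{eq:M}. They are stated in
terms of the \emph{margin} $\Delta_G(u)$, the rate at which $D_u$ decreases in
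the direction of $G$, divided by $u(1-u)$. Uniform Chernoff optimality says that
all margins are nonnegative. Directions that do not change the law of the
likelihood ratio have zero margin and are ignored in this summary.

The main result concerns tests with small error probabilities. Suppose that the
classes are finitely generated, and that the likelihood ratio has a density or
the margins of the generators have at most simple zeros at $0$ and $1$. Then the
margins are positive on $(0,1)$ if and only if the pair is exactly least
favorable for every likelihood ratio test whose two errors are below a fixed
constant, whatever the sample size (Theorem~\ref{thm:main} and
Corollary~\ref{cor:poly}). Such tests are minimax among all tests. On three
points, nonnegative margins already suffice, so the failure found in \cite{gul2}
occurs only where one error probability exceeds a constant. A failure at
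arbitrarily small errors needs four points, and one is constructed.

The remaining thresholds are recovered by a single side observation with known
laws. For finite-dimensional classes, this is possible if and only if the
margins are positive on the closed interval $[0,1]$, uniformly over directions
(Theorem~\ref{thm:cat}). The same condition characterizes exact least
favorability, without side information, for soft decisions under a large power
loss. For general convex classes, uniform Chernoff optimality is equivalent to
either property holding after every sufficiently small tilt of the pair
(Theorem~\ref{thm:tilt}).

The closest earlier results compare two fixed laws or experiments. Inequalities
between Laplace transforms at all real arguments lead to stochastic domination
of high convolution powers \cite{an}, and R\'enyi divergences of all orders
govern Blackwell dominance in large samples \cite{mpst1}. Here only the orders
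in $[0,1]$ are available, and the nominal law must dominate every product of
members of a class. Some of these products differ from it in one coordinate, so
no gap in exponents can be used. The idea of creating stochastic dominance with
an independent summand, a \emph{catalyst}, is taken from \cite{an,pst,mpst2}.
The use of a density with slowly varying logarithmic slope in
Lemma~\ref{lem:kernel} follows \cite{mpst2}.

\section{Preliminaries}\label{sec:prelim}

Let $\cG_0,\cG_1$ be convex sets of probability measures on
$(\Omega,\mathcal A)$, with $\mu$-densities written in lower case. Fix distinct,
mutually absolutely continuous $\hat G_j\in\cG_j$, called \emph{nominal}, and
put $\ell=\log(\hat g_1/\hat g_0)$. Throughout, every $G\in\cG_j$ is absolutely
continuous with respect to $\hat G_j$, and there are $\eta\in(0,1/2)$ and
$B<\infty$ such that
\begin{equation}\label{eq:M}
\int (g/\hat g_j)^2e^{u\ell}\,d\hat G_0\le B
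\qquad (G\in\cG_j,\ j=0,1,\ -2\eta\le u\le 1+2\eta).
\end{equation}
This holds whenever $\ell$ and the ratios $g/\hat g_j$ are uniformly bounded,
and in particular on finite spaces. The letters $c,C$ denote positive constants
that depend only on the classes, their generators and the pair. They may change
from line to line.

\subsection{Chernoff functionals}

Let $M(s)=\int e^{s\ell}d\hat G_0$, so that $M(u)=D_u(\hat G_0,\hat G_1)$, and
let $\Lambda=\log M$. Since $\ell$ is not constant,
\[
c\le M\le1,\qquad c\le\Lambda''\le C\qquad\text{on }[0,1].
\]
The mean of $\ell$ under $\hat G_j$ is $\Lambda'(j)$, and
$\Lambda'(0)<0<\Lambda'(1)$.

\begin{definition}
The pair is \emph{uniformly Chernoff optimal} if it maximizes $D_u$ over
$\cG_0\times\cG_1$ for every $u\in(0,1)$.
\end{definition}

\subsection{Exact tests and finite-sample minimax robustness}

Under hypothesis $j$, the observations $X_1,\dots,X_n$ are independent, and each
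has its own unknown law in $\cG_j$. For a test $\delta:\Omega^n\to[0,1]$, let
$P_F(\delta)$ and $P_M(\delta)$ be the suprema of $\E\delta$ and $\E(1-\delta)$
under hypotheses $0$ and $1$, respectively. Let $\hat P_F(\delta)$ and
$\hat P_M(\delta)$ be the values under $\hat G_0^n$ and $\hat G_1^n$. With
$S_n=\sum_{k\le n}\ell(X_k)$, a likelihood ratio test (LRT) has the form
\[
\delta=\one\{S_n>t\}+\gamma\one\{S_n=t\},\qquad t\in\mathbb R,\ \gamma\in[0,1].
\]

\begin{definition}
An LRT $\delta$ is \emph{exact} if $P_F(\delta)=\hat P_F(\delta)$ and
$P_M(\delta)=\hat P_M(\delta)$.
\end{definition}

If $\delta$ is exact, the Neyman--Pearson lemma gives, for every test $\delta'$,
\[
e^tP_F(\delta')+P_M(\delta')\ge e^t\hat P_F(\delta')+\hat P_M(\delta')
\ge e^tP_F(\delta)+P_M(\delta).
\]
Thus $\delta$ is minimax in both the Bayesian and the Neyman--Pearson sense, and
the pair is least favorable.

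\begin{definition}
The pair is \emph{finite-sample minimax robust} (FMR) if every LRT is exact for
every $n$. It is \emph{FMR at small errors} if there is an $\alpha_0>0$ such
that, for every $n$, every LRT with $\max(\hat P_F,\hat P_M)\le\alpha_0$ is
exact.
\end{definition}

\subsection{The known relationship}

The next two results give the context and are not used in the proofs.

\begin{theorem}[\cite{huber,hs}]
The pair is FMR if and only if, for all real $z$ and all $G_j\in\cG_j$,
$G_0[\ell>z]\le\hat G_0[\ell>z]$ and $G_1[\ell\le z]\le\hat G_1[\ell\le z]$.
\end{theorem}

\begin{theorem}[\cite{gul2}]
On a three-point space there is a uniformly Chernoff optimal pair that is not
FMR.
\end{theorem}

The question studied here is the following.
\begin{quote}
\emph{Which exact finite-sample statements are equivalent to uniform Chernoff
optimality, or to its strict forms?}
\end{quote}

\section{The structural link}\label{sec:link}

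Both optimality criteria can be read from one function. For $G\in\cG_j$, with
the index $j$ suppressed, define
\[
F_G(z)=\begin{cases}
\hat G_0[\ell>z]-G[\ell>z], & j=0,\\
e^{-z}\bigl(\hat G_1[\ell\le z]-G[\ell\le z]\bigr), & j=1.
\end{cases}
\]
Call $G$ \emph{neutral} if $F_G=0$, that is, if $\ell$ has its nominal law under
$G$. By \eqref{eq:M} and the Cauchy--Schwarz and Markov inequalities,
\begin{equation}\label{eq:tail}
|F_G(z)|\le B\min\{e^{2\eta z},e^{-(1+2\eta)z}\}.
\end{equation}

\begin{definition}
The \emph{margin} of $G$ is $\Delta_G(s)=\int e^{sz}F_G(z)\,dz$.
\end{definition}

The margin is analytic for $-2\eta<\operatorname{Re}s<1+2\eta$, satisfies
$|\Delta_G'|\le C$ for $0\le\operatorname{Re}s\le1$, and vanishes identically
only for neutral $G$. Integration by parts gives
\begin{equation}\label{eq:parts}
\begin{aligned}
s\Delta_G(s)&=M(s)-\E_Ge^{s\ell}, && G\in\cG_0,\\
(1-s)\Delta_G(s)&=M(s)-\E_Ge^{(s-1)\ell}, && G\in\cG_1.
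\end{aligned}
\end{equation}
Exchanging the hypotheses replaces $\ell$ by $-\ell$ and $\Delta_G(s)$ by
$\Delta_G(1-s)$, and it preserves \eqref{eq:M}. This symmetry is used
repeatedly.

\begin{lemma}\label{lem:margin}
The pair is uniformly Chernoff optimal if and only if $\Delta_G\ge0$ on $[0,1]$
for every $G$ in either class.
\end{lemma}

\begin{proof}
By dominated convergence and \eqref{eq:parts}, the derivative of $D_u$ when
$\hat G_j$ moves toward $G$ is $-u(1-u)\Delta_G(u)$. This proves necessity.
Conversely, H\"older's inequality and \eqref{eq:parts} give
\[
D_u(G_0,G_1)\le(\E_{G_0}e^{u\ell})^{1-u}(\E_{G_1}e^{(u-1)\ell})^u\le M(u).
\qedhere
\]
\end{proof}

Hence FMR requires $F_G\ge0$, whereas Chernoff optimality requires only that its
Laplace transform be nonnegative on $[0,1]$. Any further independent observation
convolves $F_G$ with the law of a log-likelihood ratio. Where that law resembles
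a multiple of $e^{-uz}dz$, the convolution should have the sign of
$\Delta_G(u)$. Section~\ref{sec:small} makes this precise for the other samples,
and Section~\ref{sec:all} for a side observation.

\section{Exactness at small errors}\label{sec:small}

In this section $u\in(0,1)$ and
\[
x=\sqrt n\,u(1-u).
\]
Up to constant factors, $x\sqrt n$ is the distance from the threshold
$n\Lambda'(u)$ to the nearer of the two nominal means of $S_n$. Note that
$n\ge16x^2$.

\subsection{A necessary inequality}

\begin{lemma}\label{lem:nec}
Suppose that the pair is FMR at small errors. If $x$ exceeds a suitable
constant, then for all $G\in\cG_0$ and all real $\xi$,
\begin{equation}\label{eq:nec}
|\Delta_G(u+\ii\xi)|\,\Bigl|\frac{M(u+\ii\xi)}{M(u)}\Bigr|^n
\le\Delta_G(u)+Ce^{-cx^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b=u(1-u)/2$ and $t_\pm=n\Lambda'(u\pm b)$. Every $t\in[t_-,t_+]$ lies
between the two nominal means of $S_{n+1}$, at distance at least $cx\sqrt n$
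from each. By Chebyshev's inequality, $\one\{S_{n+1}>t\}$ is exact when $x$ is
large. Therefore
\[
H(t):=\hat G_0^{n+1}[S_{n+1}>t]-(\hat G_0^n\otimes G)[S_{n+1}>t]
=\E_{\hat G_0^n}F_G(t-S_n)
\]
is nonnegative on $[t_-,t_+]$.

By Fubini's theorem, $\int e^{st}H(t)dt=\Delta_G(s)M(s)^n$, and
$\int e^{vt}|H(t)|dt\le CM(v)^n$ for $v\in[0,1]$. Since $\Lambda''\ge c$,
\[
\int_{t_+}^\infty e^{ut}|H(t)|dt\le Ce^{-bt_+}M(u+b)^n\le CM(u)^ne^{-cx^2}.
\]
The same bound holds below $t_-$. Consequently
\[
|\Delta_G(u+\ii\xi)M(u+\ii\xi)^n|\le\int e^{ut}|H(t)|dt
\le M(u)^n\bigl(\Delta_G(u)+Ce^{-cx^2}\bigr).\qedhere
\]
\end{proof}

\subsection{Tail and smoothing estimates}

For the converse, write $\cG_j=\conv(\{\hat G_j\}\cup\cE_j)$ and call the
members of $\cE_0$ and $\cE_1$ \emph{generators}. The lemmas in this subsection
and the next assume one of two conditions.
\begin{itemize}
\item[(A)] There is a $c_0>0$ such that $\Delta_G(u)\ge c_0u(1-u)$ on $[0,1]$
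for every non-neutral generator. The sets $\cE_j$ may be infinite.
\item[(B)] The sets $\cE_j$ are finite, $\ell$ has a Lebesgue density under
$\hat G_0$, and $\Delta_G>0$ on $(0,1)$ for every non-neutral generator.
\end{itemize}

Call an $n$-fold product $\Pi$ \emph{admissible} if each factor is $\hat G_0$ or
a non-neutral member of $\cE_0$. Its \emph{tilt} is obtained by multiplying each
factor by $e^{u\ell}$ and normalizing. Put
\[
t=n\Lambda'(u),\quad A=\{S_n>t\},\quad
R=\frac{e^{-ut}M(u)^n}{u\sqrt n},\quad \psi(z)=e^{-uz}\one\{z>0\}.
\]
The first bound below is of Bahadur--Rao type \cite{br}.

\begin{lemma}\label{lem:tails}
If $x$ exceeds a suitable constant, then $\hat G_0^n[A]\ge cR$. Under
{\rm(A)}, an admissible $\Pi$ with more than $n/2$ non-nominal factors satisfies
$\Pi[A]\le CR/x$.
\end{lemma}

\begin{proof}
Under the tilt of $\hat G_0^n$, the variable $S_n-t$ is centered, and its
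summands have variances in $[c,C]$ and bounded third absolute moments. For
$0<y\le u\sqrt n$, the Berry--Esseen theorem shows that it falls in $(0,y/u]$
with probability at least $c_1y/(u\sqrt n)-C_1/\sqrt n$, where $c_1,C_1$ do not
depend on $y$. On that interval $\psi\ge e^{-y}$. The probability
$\hat G_0^n[A]$ equals $e^{-ut}M(u)^n$ times the tilted mean of $\psi(S_n-t)$,
so the choice $y=2C_1/c_1$ gives the first claim.

Under (A), each non-nominal factor has
$\E_Ge^{u\ell}\le M(u)(1-c_0u^2(1-u))$. Markov's inequality gives
$\Pi[A]\le R\,u\sqrt n\,\exp(-c_0xu\sqrt n/2)\le CR/x$.
\end{proof}

The next lemma is a form of Esseen's smoothing method \cite{feller}. Write
$\cF\varrho(\xi)=\int e^{\ii\xi z}\varrho(dz)$.

\begin{lemma}\label{lem:smooth}
Let $T>0$. For a finite signed measure $\varrho$ on $\mathbb R$,
\begin{equation}\label{eq:smooth}
\Bigl|\int\psi\,d\varrho\Bigr|\le\int_{-T}^T
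\frac{|\cF\varrho(\xi)|}{|u+\ii\xi|}d\xi+C\sup_y|\varrho|([y,y+1/T]).
\end{equation}
For an integrable random variable $Y\ge0$ and a real random variable $S$,
\begin{equation}\label{eq:conc}
\E\bigl[Y\one\{y\le S\le y+1/T\}\bigr]\le
\frac CT\int_{-T}^T|\E[Ye^{\ii\xi S}]|\,d\xi .
\end{equation}
\end{lemma}

\begin{proof}
Let $J$ be the probability density proportional to $(\sin(z/4)/z)^4$. It has a
finite first absolute moment and is positive on $[0,1]$, and its Fourier
transform vanishes outside $[-1,1]$. Bounding the indicator by $CJ(T(S-y))$ and
applying Fourier inversion proves \eqref{eq:conc}.

Put $J_T(z)=TJ(Tz)$. Since $\int\psi(z)e^{-\ii\xi z}dz=1/(u+\ii\xi)$, the first
term in \eqref{eq:smooth} bounds $|\int(\psi*J_T)d\varrho|$. Since $\psi$ has
total variation $2$,
\[
\int|\psi(z)-\psi(z-v)|\,|\varrho|(dz)\le2(1+T|v|)\sup_y|\varrho|([y,y+1/T]).
\]
Integrating against $J_T(v)dv$ completes the proof.
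\end{proof}

\subsection{Replacing one observation}

The central estimate compares two products that differ in a single factor.

\begin{lemma}\label{lem:replace}
Let $\Pi=G\otimes\Pi'$ be admissible with $G\ne\hat G_0$. Under {\rm(A)},
suppose also that at least $n/2$ of its factors are nominal. Put
$\Pi^+=\hat G_0\otimes\Pi'$ and $a=u\Delta_G(u)/M(u)\in(0,1)$. If $x\ge1$, then
\begin{equation}\label{eq:replace}
\bigl|\Pi[A]-(1-a)\Pi^+[A]\bigr|\le CaR/x .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\E$ denote expectation under the tilt of $\Pi^+$, and let
$h=g/\hat g_0-(1-a)$. By \eqref{eq:parts} and \eqref{eq:M},
$\tilde\E h(X_1)=0$ and $\tilde\E h(X_1)^2\le C$. Define the signed measure
\[
\varrho(\cdot)=\tilde\E\bigl[h(X_1)\one\{S_n-t\in\cdot\}\bigr].
\]
Every factor of $\Pi^+$ has $\E e^{u\ell}\le M(u)$. The left side of
\eqref{eq:replace}, which is $|\E_{\Pi^+}[h(X_1)\one_A]|$, is therefore at most
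$e^{-ut}M(u)^n|\int\psi\,d\varrho|$. As $u\Delta_G(u)\le a$, it suffices to show
\begin{equation}\label{eq:goal}
\Bigl|\int\psi\,d\varrho\Bigr|\le\frac{C\Delta_G(u)}{x\sqrt n}.
\end{equation}

\emph{Low frequencies.} Put $\theta(s)=s\Delta_G(s)$ and
$r=|\xi|/(u(1-u))=\sqrt n|\xi|/x$. There is a fixed integer $K\ge2$ such that
\begin{equation}\label{eq:ratio}
|\theta(u+\ii\xi)/\theta(u)-1|\le C(r+r^K),\qquad|\xi|\le1 .
\end{equation}
Under (A), the ratio is the product of $1+\ii\xi/u$ and
$\Delta_G(u+\ii\xi)/\Delta_G(u)$. Both are $1+O(r)$, because
$|\Delta_G'|\le C$. Under (B), write $\Delta_G(s)=s^{k_0}(1-s)^{k_1}\Delta^*(s)$
with $\Delta^*$ analytic and positive on $[0,1]$. The ratio is then a product of
$k_0+k_1+2$ factors of the form $1+O(r)$. Take $K$ to be the largest such number
over the generators. This choice also gives $\Delta_G(u)\ge c(u(1-u))^K$.

Let $\chi_k(\xi)=\tilde\E e^{\ii\xi\ell(X_k)}$ and
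\[
q(\xi)=\tilde\E\bigl[h(X_1)e^{\ii\xi\ell(X_1)}\bigr]
=\frac{aM(u+\ii\xi)-\theta(u+\ii\xi)}{M(u)} .
\]
Then $|\cF\varrho|=|q|\prod_{k\ge2}|\chi_k|$. Since $aM(u)=\theta(u)$ and
$|M(u+\ii\xi)-M(u)|\le C|\xi|$, inequality \eqref{eq:ratio} gives
$|q(\xi)|\le Cu\Delta_G(u)(r+r^K)$ for $|\xi|\le1$.

For nominal factors, and under (B) for all factors, the tilted law of $\ell$ has
variance at least $c$ and third absolute moment at most $C$. Hence there is a
fixed $\xi_0\in(0,1]$ such that $|\chi_k(\xi)|\le e^{-c\xi^2}$ for these factors
when $|\xi|\le\xi_0$. It follows that
\begin{equation}\label{eq:low}
\int_{-\xi_0}^{\xi_0}\frac{|\cF\varrho(\xi)|}{|u+\ii\xi|}d\xi
\le C\Delta_G(u)\int(r+r^K)e^{-cn\xi^2}d\xi
\le\frac{C\Delta_G(u)}{x\sqrt n}.
\end{equation}

\emph{The remainder under {\rm(A)}.} Apply \eqref{eq:smooth} with $T=\xi_0$.
The law of $S_n$ may be discrete, and the required cancellation comes from
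exchangeability. Let $W$ be the average of $h(X_k)$ over the $N\ge n/2$ nominal
coordinates of $\Pi^+$, which include the first. By symmetry,
$\varrho(\cdot)=\tilde\E[W\one\{S_n-t\in\cdot\}]$.

Expand $W^2$ into diagonal and off-diagonal terms. Because $h$ is centered,
$|q(\xi)|\le C|\xi|$, so for $|\xi|\le\xi_0$,
\[
|\tilde\E[W^2e^{\ii\xi S_n}]|
\le\bigl(C/N+|q(\xi)|^2\bigr)|\chi_1(\xi)|^{N-2}
\le C(1/n+\xi^2)e^{-cn\xi^2}.
\]
Now use $|W|\le(1+nW^2)/\sqrt n$ and \eqref{eq:conc} with $Y=1+nW^2$:
\[
\sup_y|\varrho|([y,y+1/T])\le\frac C{\sqrt n}\int(1+n\xi^2)e^{-cn\xi^2}d\xi
\le\frac Cn .
\]
Condition (A) says that $\Delta_G(u)\ge c_0x/\sqrt n$. Together with
\eqref{eq:low}, this proves \eqref{eq:goal}.

\emph{The remainder under {\rm(B)}.} Apply \eqref{eq:smooth} with $T=n^K$. As
$u$ ranges over $[0,1]$, the tilted densities of $\ell$ for the finitely many
possible factors form a compact subset of $L^1(\mathbb R)$. By the
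Riemann--Lebesgue lemma and continuity, there is a fixed $\rho<1$ with
$|\chi_k(\xi)|\le\rho$ for $|\xi|\ge\xi_0$. These frequencies contribute at most
$CT\rho^n$ to \eqref{eq:smooth}.

Conditioning on $X_1$ and applying \eqref{eq:conc} to the other summands bounds
the last term of \eqref{eq:smooth} by $C(1/T+\rho^n)$. Both contributions are at
most $Cn^{-K}$. Finally,
\[
\frac{\Delta_G(u)}{x\sqrt n}\ge cx^{K-1}n^{-(K+1)/2}\ge cn^{-K},
\]
which with \eqref{eq:low} proves \eqref{eq:goal}.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:M}.
\begin{enumerate}
\item[\rm(i)] If the pair is FMR at small errors, then it is uniformly Chernoff
optimal, and $\Delta_G>0$ on $(0,1)$ for every non-neutral $G$ in either class.
\item[\rm(ii)] If {\rm(A)} or {\rm(B)} holds, then the pair is FMR at small
errors.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By symmetry, take a non-neutral $G\in\cG_0$, and fix $u$. The last term in
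\eqref{eq:nec} is $Ce^{-\kappa n}$ for some $\kappa>0$. The zeros of $\Delta_G$
are isolated, so there is a small $\xi$ with $\Delta_G(u+\ii\xi)\ne0$ and
$|M(u+\ii\xi)|>e^{-\kappa}M(u)$. For large $n$, \eqref{eq:nec} then forces
$\Delta_G(u)>0$. Lemma~\ref{lem:margin} gives uniform Chernoff optimality.

(ii) By Lemmas~\ref{lem:tails} and~\ref{lem:replace}, there is a constant $x_0$
such that, for $x>x_0$, every admissible $\Pi\ne\hat G_0^n$ satisfies
\[
\Pi[A]\le\hat G_0^n[A]\qquad\text{or}\qquad
\Pi[A]\le(1-a)\Pi^+[A]+a\,\hat G_0^n[A].
\]
Here the factors may be reordered, and $\Pi^+$ has one fewer non-nominal factor.
Induction on the number of such factors gives $\Pi[A]\le\hat G_0^n[A]$.

The probability of $A$ is affine in each factor and is unchanged when a neutral
factor is replaced by $\hat G_0$. The inequality therefore holds for all
products of members of $\cG_0$, at every threshold in the open set
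\[
\mathcal T_n=\{n\Lambda'(u):0<u<1,\ \sqrt n\,u(1-u)>x_0\}.
\]
Left limits in $t$ extend it to $\{S_n\ge t\}$, and symmetry gives the
inequalities under hypothesis $1$. Thus, after enlarging $x_0$ if necessary,
every LRT with threshold in $\mathcal T_n$ is exact.

If $t\notin\mathcal T_n$, then $t\le n\Lambda'(0)+Cx_0\sqrt n$ or
$t\ge n\Lambda'(1)-Cx_0\sqrt n$. By the central limit theorem, one nominal error
then exceeds a fixed positive constant once $n\ge n_1$, for some $n_1$. For the
finitely many $n<n_1$, the larger nominal error of any test is bounded away from
zero, because $\hat G_0^n$ and $\hat G_1^n$ are equivalent. Any $\alpha_0$ below
these bounds has the required property.
\end{proof}

\begin{corollary}\label{cor:poly}
Let the sets $\cE_j$ be finite. Suppose that $\ell$ has a Lebesgue density, or
that the margins of the non-neutral generators have at most simple zeros at $0$
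and $1$. Then the pair is FMR at small errors if and only if these margins are
positive on $(0,1)$.
\end{corollary}

\begin{proof}
Necessity is part (i). Positivity gives (B) in the first case and (A) in the
second.
\end{proof}

\begin{remark}
The theorem also holds if all observations must share one unknown law. Part (ii)
is then immediate. For part (i), the derivative of
$((1-\tau)\hat G_0+\tau G)^{n+1}[S_{n+1}>t]$ at $\tau=0$ is $-(n+1)H(t)$, so
exactness still gives $H(t)\ge0$ in Lemma~\ref{lem:nec}.
\end{remark}

\section{Minimality of the conditions}\label{sec:min}

\subsection{Three points admit no separation at small errors}

\begin{theorem}\label{thm:three}
Suppose that $\ell$ takes at most three values. Then the pair is FMR at small
errors if and only if it is uniformly Chernoff optimal.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:main}(i). For sufficiency, all margins are
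nonnegative by Lemma~\ref{lem:margin}. Margins and errors of LRTs depend only on
the law of $\ell$, so $\Omega$ may be taken to be the set of its values.

A nonzero combination of three real exponentials has at most two real zeros,
counted with multiplicity. By \eqref{eq:parts}, a nonzero margin therefore has
at most one real zero, and that zero is simple. Hence $\Delta_G\ge0$ on $[0,1]$
if and only if $\Delta_G(0)\ge0$ and $\Delta_G(1)\ge0$. These two linear
inequalities cut out of the probability simplex a polytope that contains
$\cG_j$. The margins of its non-neutral vertices are positive on $(0,1)$ and
have at most simple zeros at the endpoints. Corollary~\ref{cor:poly} applies to
the two polytopes, and exactness passes to subclasses.
\end{proof}

In particular, the pair constructed in \cite{gul2} is exactly least favorable
whenever both errors are sufficiently small.

\subsection{Strictness is needed on four points}

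\begin{theorem}\label{thm:four}
On a four-point space there is a pair that is the unique maximizer of $D_u$ for
every $u\in(0,1)$ and is not FMR at small errors.
\end{theorem}

\begin{proof}
Let $\cG_0=\conv\{\hat g_0,g\}$ and $\cG_1=\{\hat g_1\}$, where
\[
\hat g_0=\tfrac1{15}(8,4,2,1),\qquad\hat g_1=\tfrac1{15}(1,2,4,8),\qquad
g=\tfrac1{60}(36,8,13,3).
\]
Then $\hat g_0-g=(-4,8,-5,1)/60$, and \eqref{eq:parts} gives
\[
u\Delta_G(u)=\tfrac1{60}\,8^{-u}(4^u-1)(4^u-2)^2 .
\]
The pair is uniformly Chernoff optimal by Lemma~\ref{lem:margin}. It is the
unique maximizer because $D_u(\cdot,\hat G_1)$ is strictly concave. Since
$\Delta_G(1/2)=0$, Theorem~\ref{thm:main}(i) shows that it is not FMR at small
errors.
\end{proof}

\subsection{The endpoint condition cannot be dropped}

\begin{theorem}\label{thm:arith}
On a four-point space there are finitely generated classes and a pair such that
all non-neutral margins are positive on $(0,1)$, but the pair is not FMR at
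small errors.
\end{theorem}

\begin{proof}
Let $\zeta>2$ be a Liouville number and let $\hat G_0$ be uniform. Put
$(\ell_1,\dots,\ell_4)=\kappa+(0,1,2,\zeta)$, with $\kappa$ chosen so that
$\hat g_1=e^\ell\hat g_0$ is a probability vector. For a small $\tau>0$, define
\[
v_k=\tau\Big/\prod_{l\ne k}(\ell_k-\ell_l),\qquad g=\hat g_0-v,
\]
and let $\cG_0=\conv\{\hat g_0,g\}$ and $\cG_1=\{\hat g_1\}$. The function
$\theta(u)=u\Delta_G(u)=\sum_kv_ke^{u\ell_k}$ is $\tau$ times a third divided
difference of $z\mapsto e^{uz}$. Hence $\sum_kv_k=0$ and
$cu^2\le\Delta_G(u)\le Cu^2$ on $[0,1]$.

For infinitely many positive integers $N$, the distance $\epsilon$ from $N\zeta$
to the nearest integer satisfies $0<\epsilon\le N^{-2}$. For these $N$, take
\[
n=\lceil\epsilon^{-2}\rceil,\qquad u=n^{-2/5},\qquad\xi=2\pi N.
\]
The phases $e^{\ii\xi\ell_k}$ agree for $k=1,2,3$, and the fourth differs from
them by the angle $2\pi\epsilon$. For large $N$ it follows that
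\[
|M(u+\ii\xi)/M(u)|^2\ge1-C\epsilon^2,\qquad
|\theta(u+\ii\xi)|\ge c\epsilon-Cu^3\ge c\epsilon/2 .
\]
The left side of \eqref{eq:nec} is thus at least
$c\epsilon/N\ge c\epsilon^{3/2}\ge cn^{-3/4}$. Its right side is at most
$Cn^{-4/5}+Ce^{-cn^{1/5}}$. Since $x\to\infty$ along this sequence,
Lemma~\ref{lem:nec} shows that the pair is not FMR at small errors.
\end{proof}

\section{Conditions for exactness at all thresholds}\label{sec:all}

\subsection{Trusted observations and power losses}

\begin{definition}
A \emph{trusted observation} is a random element $Z$, independent of the $X_k$
under each hypothesis, whose laws $Q_0,Q_1$ are known and not mutually singular.
Let $\lambda=\log(dQ_1/dQ_0)\in[-\infty,\infty]$. The pair is
\emph{catalytically FMR} if, for some trusted observation, every LRT based on
$S_n+\lambda(Z)$ is exact for every $n\ge1$.
\end{definition}

One observation $Z$ serves all sample sizes. It multiplies the $n$-sample
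Chernoff functional by a positive constant and leaves its exponential rate
unchanged.

For $m>1$, let $Q_0^{(m)}$ and $Q_1^{(m)}$ have the densities $m(1-z)^{m-1}$ and
$mz^{m-1}$ on $(0,1)$. These laws also describe a problem without side
information. Suppose that a soft decision $d\in[0,1]$ incurs the loss $|d-j|^m$
under hypothesis $j$; the value $m=1$ would give the error probabilities. With
weights $e^t$ and $1$ on the two hypotheses, the nominal Bayes rule is
\begin{equation}\label{eq:soft}
d_{n,t}=\bigl(1+e^{-(S_n-t)/(m-1)}\bigr)^{-1}.
\end{equation}
Call it exact if both of its risks are largest at the nominal laws. It is then
minimax, by the argument used for tests. The event $S_n+\lambda(Z)>t$ is the
event $Z>1-d_{n,t}$, and
\[
Q_0^{(m)}[Z>1-d]=d^m,\qquad Q_1^{(m)}[Z\le1-d]=(1-d)^m .
\]
So the risks of \eqref{eq:soft} equal the error probabilities of the LRT that
uses this trusted observation.

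Put $\omega(z)=e^{-\eta z}+e^{(1+\eta)z}$ and $\|F\|=\int|F|\omega\,dz$. By
\eqref{eq:tail}, $\|F_G\|\le C$.

\begin{lemma}\label{lem:kernel}
Let $\beta=m-1\ge2/\eta$, and let $p$ be the density of $\lambda(Z)$ under
$Q_0^{(m)}$. For each real $t$ there is a $u\in[0,1]$ such that
\[
\Bigl|\frac{p(t-z)}{p(t)}-e^{uz}\Bigr|\le\frac{3\,\omega(z)}{\eta^2\beta}
\qquad\text{for all real }z.
\]
\end{lemma}

\begin{proof}
Here $p(z)=(m/\beta)e^{z/\beta}(1+e^{z/\beta})^{-m-1}$. The function
$w=-(\log p)'$ takes values in $(-1/\beta,1+1/\beta)$ and satisfies
$0<w'\le(\beta+2)/(4\beta^2)\le1/\beta$. Let $u$ be the point of $[0,1]$ nearest
to $w(t)$. The two exponents
\[
\log\frac{p(t-z)}{p(t)}=\int_0^zw(t-y)\,dy\qquad\text{and}\qquad uz
\]
differ by at most $(|z|+z^2)/\beta$. Both are at most
$\log\omega(z)-\eta|z|/2$. The claim follows from the mean value theorem and
$(y+y^2)e^{-\eta y/2}\le3/\eta^2$ for $y\ge0$.
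\end{proof}

\begin{theorem}\label{thm:cat}
Assume \eqref{eq:M}, and consider the following statements.
\begin{enumerate}
\item[\rm(a)] For some $c_0\in(0,1]$, $\Delta_G(u)\ge c_0\|F_G\|$ for all
$u\in[0,1]$ and all $G$ in either class.
\item[\rm(b)] For all sufficiently large $m$, the rule \eqref{eq:soft} is exact
under the loss $|d-j|^m$ for every $n$ and $t$.
\item[\rm(c)] The pair is catalytically FMR.
\item[\rm(d)] $\Delta_G>0$ on $[0,1]$ for every non-neutral $G$ in either class.
\end{enumerate}
Then {\rm(a)}$\Rightarrow${\rm(b)}$\Rightarrow${\rm(c)}$\Rightarrow${\rm(d)},
and under {\rm(a)} every $m\ge1+3/(c_0\eta^2)$ works. If the classes are
finite-dimensional, {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent. If they are
finitely generated, all four statements are equivalent.
\end{theorem}

\begin{proof}
Given a trusted observation, let $\nu$ be the restriction to $\mathbb R$ of the
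law of $\lambda(Z)$ under $Q_0$. The corresponding restriction under $Q_1$ is
$e^z\nu(dz)$. Thus $0<\int e^{uz}\nu(dz)\le1$ for $u\in[0,1]$.

Take $n=1$ and the test $\one\{S_1+\lambda(Z)>t\}$. Its nominal error minus its
error under $G$ equals $(F_G*\nu)(t)$ for $G\in\cG_0$, and $e^t(F_G*\nu)(t)$ for
$G\in\cG_1$. Exactness therefore requires
\begin{equation}\label{eq:conv}
F_G*\nu\ge0\qquad\text{for all }G.
\end{equation}
Conversely, assume \eqref{eq:conv}. Conditioning on the other $n-1$ samples only
shifts the threshold. Replacing the factors one at a time by nominal ones
therefore never lowers the error. Left limits in $t$ account for randomization.
Hence \eqref{eq:conv} is equivalent to exactness of all LRTs for all $n$.

Under (a), Lemma~\ref{lem:kernel} gives, for $\beta\ge3/(c_0\eta^2)$,
\[
(F_G*p)(t)\ge p(t)\Bigl(\Delta_G(u)-\frac{3\|F_G\|}{\eta^2\beta}\Bigr)\ge0 .
\]
This proves (b). The implication (b)$\Rightarrow$(c) follows from the identity
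of the risks noted above.

Assume (c). Let $F\ne0$ satisfy $\|F\|<\infty$ and $F*\nu\ge0$ almost
everywhere, and put $\Delta(u)=\int e^{uz}F(z)dz$. Then
\[
\int e^{ut}(F*\nu)(t)\,dt=\Delta(u)\int e^{uz}\nu(dz),\qquad u\in[0,1].
\]
If $\Delta(u)\le0$ for one such $u$, then $F*\nu=0$ almost everywhere. In that
case $\Delta$ vanishes on $[0,1]$, and so $F=0$, a contradiction. Hence
$\Delta>0$ on $[0,1]$, which proves (d).

If the classes are finite-dimensional, the functions $F_G$ span a
finite-dimensional space. Its elements with $\|F\|=1$ and $F*\nu\ge0$ form a
compact set. On the product of this set with $[0,1]$, the function
$(F,u)\mapsto\Delta(u)$ is continuous and positive, which gives (a).

Finally, if there are finitely many generators, (d) gives the inequality in (a)
for each of them. It extends to the convex hull because $\Delta_G$ is affine and
$\|F_G\|$ is convex in $G$.
\end{proof}

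\begin{remark}
The contact condition imposed in \cite{gul2} is $\Delta_G(1)=0$. No trusted
observation repairs that example at all thresholds, although it is FMR at small
errors. Such examples are exceptional. For a fixed pair on a finite space, the
distributions with $\Delta_G\ge0$ on $[0,1]$ form a convex set with nonempty
interior in the simplex. Each map $G\mapsto\Delta_G(u)$ is affine and not
constant, so every interior point has $\Delta_G>0$ on $[0,1]$.
\end{remark}

\subsection{General convex classes}

Strictness can always be obtained by moving the two nominal laws slightly toward
each other. For $0<\varepsilon<\eta$, define the \emph{tilted pair} and the
enlarged classes by
\[
g_0^\varepsilon=\frac{e^{\varepsilon\ell}\hat g_0}{M(\varepsilon)},\qquad
g_1^\varepsilon=\frac{e^{-\varepsilon\ell}\hat g_1}{M(1-\varepsilon)},\qquad
\cG_j^\varepsilon=\conv(\{G_j^\varepsilon\}\cup\cG_j).
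\]
The new log-likelihood ratio $\ell_\varepsilon$ equals $(1-2\varepsilon)\ell$
plus a constant, so the family of LRTs based on $X_1,\dots,X_n$ does not change.

\begin{theorem}\label{thm:tilt}
For any convex classes satisfying \eqref{eq:M}, the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $(\hat G_0,\hat G_1)$ is uniformly Chernoff optimal.
\item[\rm(ii)] For every $\varepsilon\in(0,\eta)$, the tilted pair is FMR at
small errors for $\cG_0^\varepsilon,\cG_1^\varepsilon$.
\item[\rm(iii)] For every $\varepsilon\in(0,\eta)$, the tilted pair is
catalytically FMR for $\cG_0^\varepsilon,\cG_1^\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $G\in\cG_0$, the integral in \eqref{eq:M} for the tilted pair is a bounded
multiple of the original integral at the order $(1-2\varepsilon)u-\varepsilon$.
For $G=G_0^\varepsilon$, it is a bounded multiple of
$M((1-2\varepsilon)u+\varepsilon)$. By convexity and symmetry, the enlarged
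problem satisfies \eqref{eq:M} with $\eta/2$ in place of $\eta$. Mark its
functions with a superscript $\varepsilon$.

Assume (i). For $G\in\cG_0$ and $u\in[0,1]$, Lemma~\ref{lem:margin} and
\eqref{eq:parts} give
$\E_Ge^{u\ell_\varepsilon}\le\E_{\hat G_0}e^{u\ell_\varepsilon}$. Hence
$\Delta_G^\varepsilon\ge\Delta_{\hat G_0}^\varepsilon$ on $[0,1]$. Tilting by
$e^{\varepsilon\ell}$ makes $\ell$ stochastically larger, so
$F^\varepsilon_{\hat G_0}$ is nonnegative and nonzero. Its Laplace transform has
a positive minimum on $[0,1]$. The same argument applies to $\cG_1$.

The margins of the generators $\cE_j=\cG_j$ are thus bounded below by a positive
constant. This gives (A). Since $\|F_G^\varepsilon\|$ is bounded, it also gives
(a), first for the generators and then for their convex hull.
Theorems~\ref{thm:main} and~\ref{thm:cat} yield (ii) and (iii).

Conversely, by the same theorems and Lemma~\ref{lem:margin}, either (ii) or
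(iii) implies $D_u(G_0,G_1)\le D_u(G_0^\varepsilon,G_1^\varepsilon)$ on
$\cG_0\times\cG_1$. Letting $\varepsilon\to0$ gives (i).
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Implications for robust test design}

Exactness at small errors can be certified from moment generating functions,
without comparing distribution functions. As an example, consider a signal
$\pm b$, $b>0$, in standard normal nominal noise, so that $\ell(y)=2by$. Fix
$\sigma\in(0,1)$ and $B_0>1/\sigma$. Let the generators have any noise $V$ whose
density is at most $B_0$ times the standard normal density and which satisfies
$\E e^{sV}\le e^{\sigma^2s^2/2}$ for all real $s$. These classes are
infinite-dimensional and satisfy \eqref{eq:M}. For $G\in\cE_0$,
\[
u\Delta_G(u)=e^{-2b^2u}\bigl(e^{2b^2u^2}-\E e^{2buV}\bigr)
\ge2b^2e^{-2b^2}(1-\sigma^2)u^2,
\]
and symmetrically for $\cE_1$, so (A) holds. Since $V$ is centered,
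$\Delta_G(0)=0$. Hence $F_G$ changes sign and the pair is not FMR. Nevertheless,
by Theorem~\ref{thm:main}, thresholding the sample mean is exactly minimax, with
the Gaussian error probabilities, whenever both are sufficiently small.

\subsection{Limitations and open problems}

The proof does not give a numerically useful value of $\alpha_0$. When $\ell$
has no density and a margin has a multiple zero at $0$ or $1$, no criterion is
given. The proof of Theorem~\ref{thm:arith} suggests that one would involve the
arithmetic of the values of $\ell$. For infinite-dimensional classes, catalytic
robustness without a tilt is placed between (a) and (d) but is not
characterized. Finally, if no pair maximizes $D_u$ for all $u$, the necessity
results show that no pair satisfying \eqref{eq:M} has either property.

\section{Conclusion}

Under the moment condition, the positivity of one function and of its Laplace
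transform separates three levels of exact robustness for finitely generated
classes. Nonnegativity of every $F_G$ is Huber's condition. Positivity of the
non-neutral margins on $[0,1]$ is equivalent to exactness at all thresholds with
one trusted observation. Their positivity on $(0,1)$ is equivalent to exactness
at small errors with no side information, provided that the likelihood ratio has
a density or the endpoint zeros are simple. Under these conditions, the test
designed from error exponents is itself the finite-sample minimax test whenever
both of its errors are sufficiently small.

\end{document}
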